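# The Certainty of Lazy Data in Qualified Functional Logic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the qualified functional logic programs of Caballero, Rodríguez-Artalejo and Romero-Díaz, a rule attenuates the certainty of its body but not that of its arguments. We ask with what certainty the nodes of a given infinite data structure can be computed. Our programs are finite, have no extra variables, and have all attenuation factors below 1. For deterministic (non-overlapping) programs we characterize the attainable certainties up to a constant power. For the lazy table of the primes or of the palindromes, there is an optimal program among the deterministic ones without real arithmetic. It reaches node $p$ with certainty $2^{-\Theta(\mathrm{Kt}(p))}$, where Kt is Levin's time-bounded Kolmogorov complexity. This is exponentially small in the length of $p$ for most nodes. Non-deterministic programs generate the same tables with inverse polynomial certainty. The separation needs no complexity-theoretic assumption.

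## 1 Introduction

Attenuation factors have been used in logic programming since van Emden's quantitative deduction [7]. Each rule carries a factor, and a conclusion loses certainty along the chains of rules that support it. Rodríguez-Artalejo and Romero-Díaz developed this idea into Qualified Logic Programming [18].

The scheme $\mathrm{QCFLP}(\mathcal D,\mathcal C)$ of Caballero, Rodríguez-Artalejo and Romero-Díaz [5] adds constraints and lazy, possibly non-deterministic functions. A rule $f(\bar t)\xrightarrow{\alpha}r\Leftarrow\Delta$ attenuates the qualifications of $r$ and $\Delta$, and leaves those of the arguments unchanged. Its authors stress that their programs are more general than the inductively sequential systems [2] used in related work [16].

In this report we ask whether this generality improves qualifications when the object to be computed is fixed. *Given an infinite data structure, with what certainty can a program produce each of its nodes?* We use the instance $\mathrm{QCFLP}(\mathcal U,\mathcal R)$ of certainty degrees and real constraints. All programs are finite, have no extra variables, and attenuate in every rule, since unattenuated recursion would make certainty free. A program is *pure* if it uses no real numbers as data.

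```
main          -0.9-> tab([])
tab(P)        -0.9-> mk(test(P), tab(0:P), tab(1:P))
mk(true,X,Y)  -0.9-> yes(X,Y)
mk(false,X,Y) -0.9-> no(X,Y)

test(P)       -0.9-> P == rev(P,[])
rev([],A)     -0.9-> A
rev(X:P,A)    -0.9-> rev(P,X:A)
```
**Fig. 1.** A lazy table of the palindromes

Figure 1 generates an infinite binary tree whose node $p$ records whether the word $p$ is a palindrome. That node receives certainty $0.9^{2|p|+4}$. Our results say how far this can be improved.

1. Non-determinism gives certainty inverse polynomial in the number of computation steps (Theorem 1). The table of a language $L$ has a pure generator of inverse polynomial certainty iff $L\in\mathrm{NP}\cap\mathrm{coNP}$.
2. The certainties attainable by deterministic programs are described, up to a constant power, by infinite automata (Theorem 2). When real constants are allowed, the description reduces to counting distinct subtrees (Theorem 3).
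3. Suppose that $L\in\mathrm P$ and that its table has no repeated subtree. Then some pure deterministic generator is optimal in its class at all nodes simultaneously, up to a constant power. Its certainty is $2^{-\Theta(\mathrm{Kt}(p))}$ (Theorem 4).
4. Programs with overlapping rules but single-valued functions lie strictly between the deterministic and the general ones (Theorem 5).

We know of no earlier bounds on qualification that range over all programs for a given object. The results of [5], and of its logic programming successor [6], concern the semantics and implementation of a given program. Shapiro [20] related the proof depth of logic programs to alternation, but for finite data. Bonfante [4] and Kop and Simonsen [13] studied how non-determinism changes the complexity classes captured by restricted functional languages. Pippenger [17] and Bird, Jones and de Moor [3] separated evaluation disciplines unconditionally, by a logarithmic factor in running time.

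Several of our tools are borrowed. Evaluating eagerly while guessing which calls to omit is implicit in the rewriting logic of [15], and is the clairvoyant evaluation of Hackett and Hutton [10]. Recursive doubling is due to Savitch [19], and the use of a real constant as advice follows Siegelmann and Sontag [22]. Our automata refine Karp's online state complexity [12, 8], and the optimal program performs Levin's search [14].

Section 2 relates certainty to the depth of runs. Sections 3, 4 and 5 treat general, deterministic and single-valued programs, in that order. Section 6 concludes.

## 2 Programs, Runs and Certainty

### 2.1 Programs and generators

*Terms* are built from constructors, real numbers, variables and the undefined value $\bot$. A term is *total* if $\bot$ does not occur in it. The information ordering $\sqsubseteq$ is the least order compatible with contexts in which $\bot$ is least. The bits `0` and `1` are nullary constructors, distinct from the reals. Logarithms are binary.

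The primitives are real arithmetic, real comparisons and strict equality `==`. Each primitive $op$ denotes a monotonic function $\widehat{op}$ on ground terms, whose result is $\bot$, a real or a nullary constructor. Strict equality returns `true` on identical total terms, `false` on terms without a common upper bound, and $\bot$ otherwise [15].

**Definition 1 (Programs).** A *program* is a finite set of rules $f(\bar t)\xrightarrow{\alpha}r\Leftarrow\Delta$ with $0<\alpha<1$. Here $\bar t$ is a linear tuple of terms, $r$ is an expression, and $\Delta$ is a sequence of atomic constraints $op(\bar e)==v$. Rules do not contain $\bot$, and all their variables occur in $\bar t$. A program is:

1. *deterministic* if no two of its left-hand sides have a common instance;
2. *sequential* if it is deterministic, unconditional and inductively sequential, so that rules are selected by successive case distinctions on constructors;
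3. *pure* if no real occurs in it, except as a factor, and its only primitive is `==`. □

We use the rewriting logic of [5, Fig. 3] with an empty set of assumed constraints. Ground derivations suffice, because variables can be replaced by `true`. For $d\in(0,1]$, the inference rules are as follows.

- $(e\to\bot)\sharp d$ holds for every $e$, and $(v\to v)\sharp d$ holds for every real $v$.
- From premises $(e_i\to t_i)\sharp d_i$ with $d\le d_i$, infer $(c(\bar e)\to c(\bar t))\sharp d$ for a constructor $c$.
- From the same premises, if $\widehat{op}(\bar t)=v\ne\bot$, infer $(op(\bar e)\to v)\sharp d$ and $(op(\bar e)==v)\sharp d$.
- Let $f(\bar t)\xrightarrow{\alpha}r\Leftarrow\delta_1,\dots,\delta_m$ be a rule instantiated by partial terms. From $(e_i\to t_i)\sharp d_i$, $(r\to t)\sharp d'_0$ and $\delta_j\sharp d'_j$, infer $(f(\bar e)\to t)\sharp d$, provided that $d\le d_i$ and $d\le\alpha d'_j$ for all $i$ and all $j\ge0$.

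We need two facts from [5, Lemma 4]. For terms $s,t$, the statement $(s\to t)\sharp d$ is derivable iff $t\sqsubseteq s$. Also, derivability of $(e\to t)\sharp d$ is preserved when $t$ is decreased.

Let $T$ be an infinite total ground term over finitely many constructors. Its *positions* are words of argument indices, counted from 0. We write $T(p)$ for the constructor at $p$ and $T|_p$ for the subterm at $p$. A partial term is *defined at* $p$ if it has a symbol other than $\bot$ there.

**Definition 2 (Generators).** A program *generates* $T$ if the ground terms $t$ for which $(\mathtt{main}\to t)\sharp d$ is derivable for some $d$ are exactly the finite $t\sqsubseteq T$. The *certainty* $q(p)$ is the supremum of these $d$ over all $t$ defined at $p$. The *loss* at $p$ is $-\log q(p)$. The generator has *inverse polynomial certainty* if its loss is $O(\log(|p|+2))$. □

Raising all factors to a positive power multiplies the loss by a constant. We therefore determine losses up to constant factors, which may depend on the program but never on the position.

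The *table* $T_L$ of a language $L\subseteq\{0,1\}^*$ has the binary constructor `yes` at positions in $L$ and the binary constructor `no` elsewhere. Its subterms correspond to the left quotients $\{x: px\in L\}$.

### 2.2 Runs

A *run* evaluates an expression in an environment that binds its variables to ground terms. Arguments are evaluated first, and constructors and primitives are applied to the results. At a call $f(\bar s)$ with evaluated arguments, the run has two options.

- It may *skip* the call and return $\bot$.
- It may *apply* a rule $f(\bar t)\xrightarrow{\alpha}r\Leftarrow\Delta$ with $\bar t\theta=\bar s$. It then evaluates $r$ and $\Delta$ in $\theta$. It returns the result of $r$ if all constraints hold, and $\bot$ otherwise. A constraint $op(\bar e)==v$ holds if $op(\bar e)$ returns $v\theta\ne\bot$.

Applications made while evaluating $r$ and $\Delta$ are *nested* in this application. Those made while evaluating the arguments are not. The *depth* of a run is the greatest length of a chain of nested applications.

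Linearity of patterns and monotonicity of primitives give the following property, by induction on the run.

**(M)** If the environment is increased, a run can be repeated with the same choices. Its result does not decrease, and constraints that held still hold.

**Lemma 1 (Runs and qualifications).** *For ground $e$ and $t$, the statement $(e\to t)\sharp d$ is derivable iff some run on $e$ returns a term above $t$ and has product of factors at least $d$ along every chain of nested applications.*

*Proof.* We prove the statement for $e\theta$ and runs of $e$ in an environment $\theta$.

[⇐] Replace applications whose constraints fail by skips. Each remaining step is then an inference. A step returning $\bot$ uses $(e\to\bot)\sharp d$, and a variable uses $(s\to s)\sharp d$. A factor $\alpha$ multiplies exactly the qualifications of the nested evaluations. Finally, decrease the result to $t$.

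[⇒] Use induction on the derivation. If $t=\bot$, skip all calls. If $e$ is a variable, then $t\sqsubseteq e\theta$. Constructors, primitives and constraints follow by monotonicity. Suppose that a rule is used with substitution $\eta$. The runs for the arguments return $\bar s\sqsupseteq\bar t\eta$. By linearity, $\bar s=\bar t\eta'$ for some $\eta'\sqsupseteq\eta$. Apply the rule, and use (M) to transfer the runs for its body and constraints from $\eta$ to $\eta'$. □

For a generator, let $\mathrm{dp}(p)\ge1$ be the least depth of a run on `main` whose result is defined at $p$. If $\alpha_{\min}$ and $\alpha_{\max}$ are the extreme factors of the program, Lemma 1 gives
$$\alpha_{\min}^{\mathrm{dp}(p)}\le q(p)\le\alpha_{\max}^{\mathrm{dp}(p)}.$$
Hence **the loss is $\Theta(\mathrm{dp})$**. We use this from now on without mention.

We name the steps of a run by call strings, as in [21]. Number the occurrences of subexpressions in the right-hand sides and constraints of the program from $1$ to $B-1$. The initial call has the empty *address*. If a rule is applied at address $a$, the evaluation of its occurrence $o$ has address $ao$. We also read addresses as integers in base $B$.

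Terms are represented with sharing. A step that builds a constructor, a real or a defined primitive result creates a *cell*, named by its address. The cell holds the symbol and pointers to those arguments that are not $\bot$. Variables and calls pass pointers along. The cells form the acyclic *heap* of the run.

**Lemma 2 (Size of runs).** *A run on `main` of depth at most $k\ge1$ has at most $B^k$ steps, with addresses below $B^k$. If its result is defined at $p$, then $|p|<B^k$. For a pure program, its heap can be computed from its choices in time $2^{O(k)}$.*

*Proof.* Distinct steps have distinct addresses, each of length at most $k$. A path in the heap visits no cell twice. Matching inspects boundedly many cells. Strict equality takes time polynomial in the size of the heap, by dynamic programming on pairs of cells. □

In particular, every generator has loss $\Omega(\log(|p|+2))$.

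## 3 Rebalancing by Program Transformation

Since arguments are not attenuated, a long computation can be arranged as a shallow composition of steps. Laziness is handled by guessing which calls are needed.

**Theorem 1 (Rebalancing).** *For every program $\mathcal P$ there is a program $\mathcal P'$, pure if $\mathcal P$ is pure, in which each ground call $f(\bar s)$ of $\mathcal P$ has the same possible results. A result obtained in $\mathcal P$ with $n$ rule applications is obtained in $\mathcal P'$ at depth $\log(n+1)+O(1)$, and hence with qualification $(n+2)^{-O(1)}$.*

*Proof.* Consider a rule $R: f(\bar t)\to r\Leftarrow\Delta$ with variables $\bar X$. List the calls to defined functions in $r$ and $\Delta$ in evaluation order, naming their results:
$$Y_1=f_1(\bar e_1),\ \dots,\ Y_m=f_m(\bar e_m).$$
Inner calls are replaced by their names, so no $\bar e_j$ contains a defined function. Let $r^\circ$ and $\Delta^\circ$ result from the same replacement. Using new constructors, put
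$$F_j=\mathsf{fr}_{R,j}(\bar X,Y_1,\dots,Y_{j-1},S),\qquad A_0=\mathsf{call}_f(\bar t,S),\qquad A_j=\mathsf{ret}(Y_j,F_j).$$
The program $\mathcal P'$ has the following rules for all $R$ and $f$, each with factor $1/2$. The function $\mathit{undef}$ has no rules.

$$\begin{aligned}
next(A_{j-1})&\to\mathsf{call}_{f_j}(\bar e_j,F_j)\qquad(1\le j\le m)\\
next(A_m)&\to\mathsf{ret}(r^\circ,S)\Leftarrow\Delta^\circ\\
next(\mathsf{call}_f(\bar Z,S))&\to\mathsf{ret}(\mathit{undef},S)\\
many(C)&\to next(C)\\
many(C)&\to many(many(C))\\
out(\mathsf{ret}(V,\mathsf{nil}))&\to V\\
f(\bar Z)&\to out(many(\mathsf{call}_f(\bar Z,\mathsf{nil})))
\end{aligned}$$

The rules for $next$ execute runs of $\mathcal P$ with an explicit stack $S$. An application of $R$ contributes its $m+1$ transitions, and a skip contributes one. By induction on their length, the transition sequences from $\mathsf{call}_f(\bar s,S)$ to the matching $\mathsf{ret}(t,S)$ correspond to the runs on $f(\bar s)$ that return $t$ and in which no constraint fails. Failing applications can always be replaced by skips.

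If a call to $many$ or $next$ is skipped or fails, the resulting $\bot$ propagates to the end, because neither $next$ nor $out$ matches $\bot$. Otherwise $many$ performs a sequence of transitions. The two programs therefore have the same results.

A run with $n$ applications needs $N=O(n+1)$ transitions. By repeated halving, $many$ performs them at depth $\lceil\log N\rceil+2$. □

**Corollary 1.** *Some pure program generates $T_L$ with inverse polynomial certainty iff $L\in\mathrm{NP}\cap\mathrm{coNP}$.*

*Proof.* [⇒] On input $p$, guess a run of depth $O(\log(|p|+2))$ and follow $p$ in its heap. By Lemma 2 this takes polynomial time. Some guess finds a label, and every label found is correct.

[⇐] There is a non-deterministic polynomial-time machine that gives the correct answer on some branch and a wrong answer on none. Write it as a pure function `test` on reversed words, with one rule per transition, and use it in Fig. 1. This program generates $T_L$. Skipping the calls to `tab` off the path $p$ gives a run with polynomially many applications whose result is defined at $p$. Apply Theorem 1. □

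## 4 Deterministic Generators

A deterministic program cannot guess which node will be inspected. All nodes of high certainty must then fit into one small heap.

### 4.1 Numberings

The *full run* of level $k$ applies the matching rule whenever there is one and the depth bound $k$ permits it. Let $H_k$ be its heap.

**Lemma 3 (Full runs).** *Let a deterministic program have a run on `main` of depth at most $k$. Every step of that run occurs in the full run of level $k$. If it returns a cell, it returns the same cell in the full run. In particular, the heap of the run is a subgraph of $H_k$.*

*Proof.* We use induction along the given run, maintaining also that variables bound to cells are bound to the same cells in the full run. By the induction hypothesis, each cell built so far denotes at least as large a term in $H_k$.

Variables, reals and skips are immediate. A constructor step creates the same cell and retains the pointers already present. A defined primitive result is maximal for $\sqsubseteq$, so it is unchanged by monotonicity.

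If the given run applies a rule, that rule also matches in the full run, with the required bindings. No other rule matches, and the depth bound permits the application. So the full run applies it too. Constraints that hold in the given run continue to hold. □

Thus $H_1\subseteq H_2\subseteq\cdots$, and every result of `main` lies below the result of a full run. If the program generates $T$, then $T$ is the unfolding of $\bigcup_kH_k$ from the cell returned by `main`. Moreover, $\mathrm{dp}(p)$ is the least level whose full run has a result defined at $p$.

**Definition 3 (Numberings).** A *numbering* of $T$ maps its positions to positive integers so that:

1. $\nu(\varepsilon)=1$, and $\nu(pb)>\nu(p)$ for each child $pb$ of $p$;
2. $\nu(p)=\nu(p')$ implies $T(p)=T(p')$ and $\nu(pb)=\nu(p'b)$ for all children.

It is *effective* if a Turing machine computes $T(p)$ from $\nu(p)$ in time polynomial in $\nu(p)$, and $\nu(pb)$ from $\nu(p)$ and $b$ in time polynomial in $\nu(pb)$. These bounds refer to the values of the integers, not to their lengths. □

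A numbering is an automaton for $T$ whose states are integers. All our numberings come from the following construction.

**Lemma 4 (Packing).** *Let $C\ge2$ be an integer. Suppose that each position has an integer level $\kappa(p)\ge1$, non-decreasing along paths, and a name $a(p)\in\mathbb N$, with $|p|,a(p)<C^{\kappa(p)}$. Suppose that the triple $(\kappa(p),|p|,a(p))$ determines $T(p)$ and the triple of each child $pb$. Then $T$ has a numbering with $\log\nu=O(\kappa)$. It is effective if these data are computable from the triple in time $2^{O(\kappa(p))}$ and $2^{O(\kappa(pb))}$, respectively.*

*Proof.* Put $\nu(\varepsilon)=1$. For $p\ne\varepsilon$ and $k=\kappa(p)$, put
$$\nu(p)=C^{2k}+|p|\,C^k+a(p).$$
This number lies in $[C^{2k},2C^{2k})$, so the triple can be decoded from it. It increases along each edge, whether the level grows or stays the same. □

**Lemma 5 (Shallow subroutines).** *Let $g$ be a partial function on binary words, represented as lists.*

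1. *If a Turing machine computes $g(x)$ in time $\tau(x)$, a pure sequential program returns $g(x)$ at depth $O(\log(\tau(x)+|x|+2))$.*
2. *For arbitrary $g$, a sequential program with real constants returns $g(x)$ at depth $O(1+|x|+|g(x)|)$.*

*Proof.* [1.] With polynomial overhead, use a machine with several stacks, whose input and output are stack contents. Represent configurations as `go(C)` or `halt(Y)`. A non-recursive sequential function `step` performs one transition and fixes `halt(Y)`. Add these rules:

```
iter(z,C)       -> step(C)
iter(s(K),C)    -> iter(K,iter(K,C))
loop(K,halt(Y)) -> Y
loop(K,go(C))   -> loop(s(K),iter(K,go(C)))
```

Start `loop` with `z` and the initial configuration. Its round number $j$ performs $2^j$ transitions at total depth $2j+O(1)$.

[2.] Fix a pairing $\langle x,y\rangle\le2^{O(1+|x|+|y|)}$ of words into integers that is computable and invertible in polynomial time. Let $A_0A_1\cdots$ be the characteristic sequence of the graph of $g$. A machine reading this sequence from the left finds $g(x)$ in time $2^{O(1+|x|+|g(x)|)}$.

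Store the unread sequence in the configuration as a real $\rho$, initially $\sum_n2A_n4^{-n-1}$. The next bit is 0 iff $\rho<1/2$. Reading it replaces $\rho$ by $4\rho$ if it is 0, and by $4\rho-2$ otherwise. This takes bounded depth, so the construction of item 1 applies. □

### 4.2 The characterization

**Theorem 2 (Deterministic certainty).** *Let $h$ map the positions of $T$ to $[1,\infty)$. The following conditions are equivalent:*

- *(a) Some deterministic program generates $T$ with loss $O(h)$.*
- *(b) Some sequential program generates $T$ with loss $O(h)$.*
- *(c) $T$ has a numbering with $\log\nu=O(h)$.*

*The same equivalence holds between pure programs and effective numberings.*

*Proof.* The implication (b) ⇒ (a) is trivial.

[(a) ⇒ (c)] Let $\kappa(p)=\mathrm{dp}(p)$, and let $a(p)$ be the cell reached by $p$ in $H_{\kappa(p)}$. By Lemma 2, both $|p|$ and $a(p)$ are below $B^{\kappa(p)}$. The cell determines $T(p)$.

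By Lemma 3, $\kappa(pb)$ is the least $k\ge\kappa(p)$ at which $a(p)$ has a pointer with index $b$ in $H_k$. The target of that pointer is $a(pb)$. For a pure program, these data are found by computing successive heaps, in total time $2^{O(\kappa(pb))}$. Apply Lemma 4.

[(c) ⇒ (b)] Write integers as bit lists with the least significant bit first, so that `b:I` denotes $2I+b$. Give the constructors of $T$ distinct binary codes, and let $m$ be their greatest arity. Define the partial functions
$$\mathtt{lab}(\nu(p))=\text{the code of }T(p),\qquad \mathtt{off}_b(\nu(p))=\nu(pb)-\nu(p)-1.$$
Implement them by Lemma 5, using item 1 if $\nu$ is effective and item 2 otherwise. In both cases, depth $O(k)$ suffices when the values of $\nu$ involved are below $2^k$. Complete the program as in Fig. 2. It is sequential, and it is pure in the effective case.

```
main           -> head(from(z))
from(K)        -> seg(K, [1], from(s(K)))

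seg(s(K),I,Xs) -> seg(K, 0:I, seg(K, 1:I, Xs))
seg(z,I,Xs)    -> mk(lab(I), head(drop(off_0(I),Xs)), ...,
                             head(drop(off_{m-1}(I),Xs))) : Xs

drop([],Xs)    -> Xs
drop(0:J,Xs)   -> drop(J,drop(J,Xs))
drop(1:J,Xs)   -> tail(drop(J,drop(J,Xs)))
head(X:Xs)     -> X
tail(X:Xs)     -> Xs

%% One rule for each constructor c of T, of arity n:
mk(code_c, X_0, ..., X_{m-1}) -> c(X_0, ..., X_{n-1})
```
**Fig. 2.** The generator of a numbering (all factors are 1/2)

By induction on $j$, the call $\mathtt{seg}(s^j(z),I,Xs)$ prepends to $Xs$ the entries numbered $2^jI,\dots,2^j(I+1)-1$. Hence `from(z)` lists entries $N_1,N_2,\dots$, and $N_i$ is built from the list $N_{i+1},N_{i+2},\dots$. The function `drop` removes the indicated number of entries. Therefore $N_{\nu(p)}$ has constructor $T(p)$ and children $N_{\nu(pb)}$.

Fix $k\ge1$. Consider the run that skips the following calls and applies every other matching rule:

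- $\mathtt{from}(s^k(z))$;
- $\mathtt{lab}(i)$ and $\mathtt{off}_b(i)$, when $i$ is not a value of $\nu$;
- $\mathtt{off}_b(\nu(p))$, when $pb$ is not a position or $\nu(pb)\ge2^k$.

It builds the entries numbered below $2^k$. By downward induction on these numbers, entry $\nu(p)$ is $T|_p$ restricted to the positions $u$ with $\nu(pu)<2^k$. So `main` returns $T$ restricted to $\{p:\nu(p)<2^k\}$.

A chain of nested applications in this run contains at most $k$ applications of `from` and at most $k$ of `seg`. It contains $O(k)$ other applications. Hence $\mathrm{dp}(p)=O(1+\log\nu(p))$.

It remains to see that the program generates exactly $T$. The runs above cover every finite approximation of $T$. By Lemma 3, all results lie below the limit of the full runs. That limit lies above $T$, and it equals $T$ because $T$ is total. □

With real constants available, the automaton can be eliminated from the criterion.

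**Theorem 3 (Counting criterion).** *Let $h\ge1$ be non-decreasing along paths. Some deterministic program, not necessarily pure, generates $T$ with loss $O(h)$ iff there is an integer $C\ge2$ such that, for every integer $k\ge1$, the positions with $h(p)\le k$ have length below $C^k$ and carry at most $C^k$ distinct subterms.*

*Proof.* [⇒] Take a numbering from Theorem 2. Then $|p|<\nu(p)$, and $\nu(p)$ determines $T|_p$.

[⇐] Let $S_k=\{T|_p:h(p)\le k\}$. Let $\kappa(p)$ be the least $k\ge1$ such that $|p|<C^k$ and $T|_u\in S_k$ for all prefixes $u$ of $p$. Then $\kappa(p)\le\lceil h(p)\rceil$. Let $a(p)$ be the index of $T|_p$ in a fixed enumeration of $S_{\kappa(p)}$.

The triple of $p$ determines $T|_p$. Moreover, $\kappa(pb)$ is the least $k\ge\kappa(p)$ with $|p|+1<C^k$ and $T|_{pb}\in S_k$. So the triple also determines those of the children. Apply Lemma 4 and Theorem 2. □

Taking $h(p)=\log(|p|+2)$ gives exactly the languages of polynomial online state complexity [12, 8].

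**Corollary 2.** *Some deterministic program, not necessarily pure, generates $T_L$ with inverse polynomial certainty iff the words of length at most $n$ yield polynomially many left quotients of $L$.* □

### 4.3 An optimal generator

Fix a universal Turing machine $U$ with polynomial simulation overhead. Levin's complexity [14] of a word $x$ is
$$\mathrm{Kt}(x)=\min\{|y|+\lceil\log\tau\rceil:\ \tau\ge2,\ U\text{ on input }y\text{ outputs }x\text{ within }\tau\text{ steps}\}.$$
Call a language *separating* if distinct words have distinct left quotients. Equivalently, its table has no repeated subterm.

**Theorem 4 (Optimal loss).**

1. *If $L$ is separating, every pure deterministic generator of $T_L$ has loss $\Omega(\mathrm{Kt}(p))$ at every position $p$.*
2. *If $L\in\mathrm P$, some pure sequential generator of $T_L$ has loss $O(\mathrm{Kt}(p))$ at every position $p$.*

*Proof.* [1.] Let $k=\mathrm{dp}(p)$, and let $a$ be the cell reached by $p$ in $H_k$. Positions that reach the same cell carry the same subterm. So $p$ is the only path from the root to $a$. The pair $(k,a)$ takes $O(k)$ bits. From it, a fixed algorithm computes $H_k$ and finds that path in time $2^{O(k)}$. Thus $\mathrm{Kt}(p)=O(k)$.

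[2.] Let $S_k$ be the set of prefixes of words $x$ with $\mathrm{Kt}(x)\le k$. Its members have length at most $2^k$, and $|S_k|\le4^{k+1}\le16^k$ for $k\ge1$. It can be listed in time $2^{O(k)}$ by running all short descriptions for their allotted times.

Let $\kappa(p)$ be the least $k$ with $p\in S_k$, and let $a(p)$ be the lexicographic index of $p$ in that set. The level is at most $\mathrm{Kt}(p)$. It is non-decreasing along paths because the sets $S_k$ are prefix-closed.

The triple of $p$ determines $p$ in time $2^{O(\kappa(p))}$. Since $L\in\mathrm P$, it determines the label within the same bound. The triple of $pb$ is found by listing successive sets until $pb$ appears. Apply the effective cases of Lemma 4 and Theorem 2. □

**Example 1 (Palindromes).** This language is separating. Let $u\ne v$ and $|u|\le|v|$. If the lengths agree, the suffix $u^R$ completes $u$ to a palindrome, but not $v$. Otherwise choose a bit $b$ such that $ub$ is not a prefix of $v$, and use the suffix $bu^R$. □

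**Example 2 (Primes).** Let $L$ consist of the words $p$ for which $1+2\,\mathrm{val}(p)$ is prime, reading the least significant bit first. Then $L\in\mathrm P$ [1]. The argument of Hartmanis and Shank [11] shows that $L$ is separating.

Indeed, the quotient by $u$ tests the primality of $a+My$, where $a=1+2\,\mathrm{val}(u)$ and $M=2^{|u|+1}$. For distinct words we have $aM'\ne a'M$. Choose an odd prime $\ell$ not dividing $aM'-a'M$, and choose $y_0$ with $\ell\mid a'+M'y_0$. Then $a+My_0$ is coprime to $M\ell$. Dirichlet's theorem gives arbitrarily large $y\equiv y_0\pmod\ell$ for which $a+My$ is prime. For large such $y$, the number $a'+M'y$ is composite. □

For both tables, the optimal pure deterministic loss is $\Theta(\mathrm{Kt}(p))$. It is $\Theta(\log n)$ at $0^n$ and $\Theta(n)$ at most words of length $n$. By Corollary 1, a non-deterministic program has loss $\Theta(\log n)$ at all of them.

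Real constants do not close this gap, but they do destroy optimality.

**Proposition 1.** *Let $L$ be separating. Every deterministic generator of $T_L$, pure or not, has loss $\Omega(|p|)$ along almost every infinite path. For each single path, some deterministic generator has loss $O(\log(|p|+2))$ along it.*

*Proof.* At most $B^k$ positions have $\mathrm{dp}\le k$, since they reach distinct cells of $H_k$. A random word of length $n$ therefore has $\mathrm{dp}\le n/(2\log B)$ with probability at most $2^{-n/2}$. The Borel–Cantelli lemma gives the first claim. For the second, apply Theorem 3 with $h(p)=\log(|p|+2)$ on the path and $h(p)=|p|+1$ elsewhere. □

## 5 Single-Valued Programs

Overlapping rules may still define ordinary functions, as the rules for parallel disjunction do. We now show that such overlaps recover part of the gain of Theorem 1, but not all of it.

**Definition 4 (Single-valued programs).** A program is *single-valued* if, for every ground call $f(\bar s)$, any two results have an upper bound that is also a result. □

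Deterministic programs are single-valued, because the proof of Lemma 3 applies to any ground call.

**Lemma 6 (Covering).** *Let a single-valued program generate $T$. For each $k$ there is a set $V_k$ of at most $B^k$ partial terms, possibly infinite, with the following property. If a run on `main` of depth at most $k$ returns $t$, and $t$ is defined at $u$, then $t|_u\sqsubseteq v\sqsubseteq T|_u$ for some $v\in V_k$.*

*Proof.* For possibly infinite $\bar x$, let $[\![f]\!](\bar x)$ be the supremum of the results of $f(\bar s)$ over all finite $\bar s\sqsubseteq\bar x$. This set is directed, by single-valuedness and (M). Extend the primitives in the same way, and define $[\![e]\!]\xi$ compositionally for environments $\xi$ of possibly infinite terms.

By induction on $e$ and (M), each finite approximation of $[\![e]\!]\xi$ lies below a result of $e$ in some finite environment below $\xi$. Suppose that the constraints of a rule $f(\bar t)\to r\Leftarrow\Delta$ hold in some run in a finite environment below $\xi$. Joining the finite environments and using (M) again gives
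$$[\![r]\!]\xi\sqsubseteq[\![f]\!](\bar t\xi).\tag{$*$}$$

We assign to addresses an environment $\xi_a$ and a value $v_a$, independently of any run. The empty address has the empty environment and the value $[\![\mathtt{main}]\!]=T$. Let $a$ address a call $f(\bar e)$, and let $o$ be an occurrence of an expression $e_o$ in a rule for $f$. If that rule matches $[\![\bar e]\!]\xi_a$, let $\xi_{ao}$ be the match and put $v_{ao}=[\![e_o]\!]\xi_{ao}$. Let $V_k$ consist of the values so defined for addresses of length at most $k$.

Write $t\prec x$ if $t\sqsubseteq x$ and, wherever $t$ is defined at $u$, some $v\in V_k$ satisfies $t|_u\sqsubseteq v\sqsubseteq x|_u$. This relation passes to corresponding subterms and is preserved when $x$ increases.

We claim that at each step $a$ of a run of depth at most $k$, the environment $\xi_a$ is defined, the actual environment is pointwise $\prec\xi_a$, and the result is $\prec v_a$. The proof is by induction along the run.

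- Variables and results equal to $\bot$ are immediate.
- For a real, a primitive or a constructor, $v_a$ itself is a witness at the root. The arguments of a constructor supply the other witnesses.
- At a rule application, the actual arguments $\bar t\theta'$ are $\prec[\![\bar e]\!]\xi_a$. By linearity the rule matches the latter too, with an environment $\xi'$ such that $\theta'\prec\xi'$. If the constraints hold, the result is $\prec[\![r]\!]\xi'$. By $(*)$, this value lies below $v_a$.

The claim at the empty address is the lemma. □

Let SEQ, DET, SV and ALL be the classes of languages whose tables are generated with inverse polynomial certainty by pure programs that are, respectively, sequential, deterministic, single-valued and unrestricted.

**Theorem 5 (Hierarchy).** $\ \mathrm{SEQ}=\mathrm{DET}\subsetneq\mathrm{SV}\subsetneq\mathrm{ALL}=\mathrm{NP}\cap\mathrm{coNP}$.

*Proof.* The equalities are Theorem 2 and Corollary 1. The inclusions are clear.

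[SV ≠ ALL] We use a fooling set, as in [9]. Take a single-valued generator of the palindrome table $T$. For each $w\in\{0,1\}^n$ with $\mathrm{dp}(ww^R)\le k$, Lemma 6 gives some $v_w\in V_k$ below $T|_w$ that has `yes` at $w^R$. If $v_w=v_{w'}$, then $w'w^R$ is a palindrome, so $w=w'$. Hence there are at most $B^k$ such words. The loss at $ww^R$ is therefore $\Omega(n)$ for most $w$, whereas the palindromes belong to ALL.

[DET ≠ SV] We adapt the exponential padding discussed in [8]. Let $L$ consist of the non-empty words $p$ whose bit number $\lfloor\log|p|\rfloor$, counted from 0, is 1. Two words of length $n$ that differ in a bit $j$ with $2^j\ge n$ are separated by extending them to length $2^j$. So they yield at least $2^{n-\lceil\log n\rceil}$ quotients, and $L\notin\mathrm{DET}$ by Corollary 2.

Let $C_k$ be $T_L$ with its subterms at positions of length $2^k$ replaced by a new constant `end`. Consider the infinite list $C_0:C_1:\cdots$. Give level $k+1$ to its list cell number $k$ and to the positions inside $C_k$. Give the list cell the name 0, and name position $p$ of $C_k$ by its first $\min(k,|p|)$ bits. These triples satisfy the effective case of Lemma 4.

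Take the resulting program of Fig. 2, rename its `main` to `gen`, and delete the `mk` rule for `end`. This turns each `end` into $\bot$ and changes nothing else, since the entries $N_i$ are never inspected. The list now consists of a chain of approximations $C'_k$ of $T_L$, and $C'_k$ is obtained at depth $O(k+1)$. Add these rules:

```
main -> g(z)
g(K) -> g(s(K))             nth(z,X:Xs)    -> X
g(K) -> nth(K,gen)          nth(s(K),X:Xs) -> nth(K,Xs)
```

On a numeral, `g` returns only approximations of the $C'_k$, and it can return $C'_k$ itself for all large $k$. On other arguments it returns only $\bot$. The program is therefore single-valued and generates $T_L$. Position $p$ is defined in $C'_k$ once $2^k>|p|$, so $L\in\mathrm{SV}$. □

## 6 Conclusions

For finite programs that attenuate in every rule and have no extra variables, the certainty of lazy data measures different resources in different program classes. With non-determinism, it measures the length of the shortest computation of a node. Without it, it measures the size of one shared structure containing all nodes of at least that certainty. For pure deterministic programs and polynomial-time tables without repeated subtrees, the resulting optimal loss is Levin's complexity. Going beyond inductively sequential systems, as [5] does, can thus improve certainty from exponentially small to inverse polynomial while generating the same tree.

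These results concern declarative qualifications. They do not say that the rebalanced programs run quickly under backtracking. We leave open an exact characterization of the single-valued class, and the corresponding questions for programs with extra variables or higher-order functions.

## References

1. M. Agrawal, N. Kayal and N. Saxena. PRIMES is in P. *Annals of Mathematics*, 160(2), 2004.
2. S. Antoy, R. Echahed and M. Hanus. A needed narrowing strategy. *Journal of the ACM*, 47(4), 2000.
3. R. Bird, G. Jones and O. de Moor. More haste, less speed: lazy versus eager evaluation. *Journal of Functional Programming*, 7(5), 1997.
4. G. Bonfante. Observation of implicit complexity by non confluence. arXiv:1005.0519, 2010.
5. R. Caballero, M. Rodríguez-Artalejo and C. A. Romero-Díaz. A generic scheme for qualified constraint functional logic programming. Technical Report SIC-1-09, Universidad Complutense. arXiv:1101.2146.
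6. R. Caballero, M. Rodríguez-Artalejo and C. A. Romero-Díaz. A transformation-based implementation for CLP with qualification and proximity. *Theory and Practice of Logic Programming*, 14(1), 2014. arXiv:1201.5418.
7. M. H. van Emden. Quantitative deduction and its fixpoint theory. *Journal of Logic Programming*, 3(1), 1986.
8. N. Fijalkow. Lower bounds for alternating online state complexity. arXiv:1607.00259, 2016.
9. I. Glaister and J. Shallit. A lower bound technique for the size of nondeterministic finite automata. *Information Processing Letters*, 59(2), 1996.
10. J. Hackett and G. Hutton. Call-by-need is clairvoyant call-by-value. *Proceedings of the ACM on Programming Languages*, 3(ICFP), 2019.
11. J. Hartmanis and H. Shank. Two memory bounds for the recognition of primes by automata. *Mathematical Systems Theory*, 3, 1969.
12. R. M. Karp. Some bounds on the storage requirements of sequential machines and Turing machines. *Journal of the ACM*, 14(3), 1967.
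13. C. Kop and J. G. Simonsen. The power of non-determinism in higher-order implicit complexity. In *ESOP 2017*. arXiv:1701.05382.
14. L. A. Levin. Randomness conservation inequalities; information and independence in mathematical theories. *Information and Control*, 61(1), 1984.
15. F. J. López-Fraguas, M. Rodríguez-Artalejo and R. del Vado-Vírseda. A new generic scheme for functional logic programming with constraints. *Higher-Order and Symbolic Computation*, 20, 2007.
16. G. Moreno and V. Pascual. Formal properties of needed narrowing with similarity relations. *Electronic Notes in Theoretical Computer Science*, 188, 2007.
17. N. Pippenger. Pure versus impure Lisp. *ACM Transactions on Programming Languages and Systems*, 19(2), 1997.
18. M. Rodríguez-Artalejo and C. A. Romero-Díaz. Quantitative logic programming revisited. In *FLOPS 2008*, LNCS 4989.
19. W. J. Savitch. Relationships between nondeterministic and deterministic tape complexities. *Journal of Computer and System Sciences*, 4(2), 1970.
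20. E. Y. Shapiro. Alternation and the computational complexity of logic programs. *Journal of Logic Programming*, 1(1), 1984.
21. M. Sharir and A. Pnueli. Two approaches to interprocedural data flow analysis. In *Program Flow Analysis: Theory and Applications*. Prentice-Hall, 1981.
22. H. T. Siegelmann and E. D. Sontag. Analog computation via neural networks. *Theoretical Computer Science*, 131(2), 1994.
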